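\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks
\begin{document}

\title{Early Stopping Restores Exponential Error Decay in Statistically
Robust Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A best arm identification algorithm is statistically robust if it is
consistent whenever the arms have a finite moment of some order above one,
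although no bound on this moment is supplied. Known results rule out
exponential error decay for such algorithms, both for a fixed budget and for
a fixed confidence level. We show that the obstruction disappears when
neither is fixed. If the algorithm may stop before its budget runs out, its
probability of error can be exponentially small in its expected number of
pulls, on every instance at once. For mean--CVaR objectives and any number of
arms, we determine exactly which expected sample sizes and error exponents,
viewed as functions of the instance, are jointly achievable, subject to a
mild regularity condition. Two consequences follow. (i) On instances of
hardness $h$, where knowledge of the moments allows $O(h)$ pulls per nat of
confidence, the optimal worst-case cost of a robust algorithm is
$\Theta(h^2/\log h)$. (ii) A single robust algorithm matches, with leading
constant one in the small-gap regime, the optimal fixed-confidence algorithm
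that is told a nearly tight moment bound. We also give two explicit
algorithms with finite-sample guarantees. One of them turns any consistent
procedure, for any identification problem, into an exponentially consistent
one.
\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, best arm identification, heavy tails, conditional
value-at-risk, error exponents, sequential testing
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} the best arm identification problem, a learner samples
from several unknown distributions, called arms, and must name the one with
the smallest expected loss or risk. The basic promise of the theory is
exponential reliability: each further digit of confidence costs a bounded
number of further samples.

For heavy-tailed arms, the algorithms that keep this promise rely on prior
knowledge, typically a bound on a moment
\cite{yu2018,prashanth2020,agrawal2021}. Two impossibility theorems suggest
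that some such knowledge is indispensable. Glynn and Juneja \cite{glynn2015}
showed that, without it, an error probability of $\delta$ cannot be
guaranteed with $O(\log(1/\delta))$ samples, even asymptotically as
$\delta\to0$. Kagrecha, Nair and Jagannathan \cite{kagrecha2022} considered a
fixed budget $T$, and called an algorithm \emph{statistically robust} if it
is consistent whenever the arms have a finite moment of some order above one.
They proved that every such algorithm has a subexponential error probability
on two-armed instances whose best arm has a regularly varying tail, and they
gave robust algorithms with error probability $O(\exp(-\gamma T^{1-q}))$ for
any $q\in(0,1)$. It thus appears that one must choose between robustness and
exponential reliability.

In this paper, we show that one can have both. We keep the model of
\cite{kagrecha2022}, including its hard budget, with one change: the
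algorithm may stop early, and we count the pulls that it makes.

The reason is as follows. Both impossibility proofs compare an instance with
a perturbed copy, in which outliers of a small frequency $\eps$ change the
best arm. An algorithm can go wrong in two ways. It can meet such outliers by
accident, or it can miss them when they are really there. A fixed budget
leaves the first error uncontrolled as $\eps\to0$, and a fixed confidence
level demands too much of the second. An algorithm bound by neither can
sample for longer when it sees outliers, and can settle for a small positive
exponent against outliers that it has not seen. Each of the two measures
costs a factor of roughly $1/\eps$. The true worst-case price of robustness
is therefore a squaring of the sample complexity.

Our contributions are the following. Write $\Gamma(\nu)$ for the asymptotic
ratio of the expected number of pulls to $\log(1/p_e)$ on the instance $\nu$,
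where $p_e$ is the probability of error.
\begin{enumerate}
\item We characterize what robust algorithms can achieve. Prescribe an
expected sample size and an error exponent for every instance. Under a mild
regularity condition, one algorithm meets all these prescriptions if and only
if they obey the change-of-measure inequality (Theorem~\ref{thm:exact}). No
constant is lost. The result holds for any number of arms, and for any
nonnegative combination of the mean and the conditional value at risk (CVaR).

\item We determine the worst-case price of robustness. Over instances of
hardness $h$, a known moment bound allows $\Gamma=O(h)$. For robust
algorithms the optimal order is exactly $h^2/\log h$, and one algorithm
attains it for all moment orders simultaneously (Theorem~\ref{thm:price}).

\item We show that the price is negligible when an instance is hard because
its arms are close. One robust algorithm matches the optimal fixed-confidence
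complexity of Agrawal, Koolen and Juneja \cite{agrawal2021}, with leading
constant one, for the tightest valid moment bound on any prescribed grid
(Theorem~\ref{thm:oracle}).

\item We give two explicit algorithms with finite-sample guarantees. The
first shows that, once stopping is allowed, consistency implies exponential
consistency in \emph{every} identification or testing problem with
independent samples (Theorem~\ref{thm:bins}). The second uses a data-driven
truncation level, for which we prove a concentration inequality
(Theorems~\ref{thm:conc} and~\ref{thm:elim}). It has the error probability
$O(\exp(-\gamma T^{1-q}))$ of \cite{kagrecha2022}, but makes only
$O(T^{1-q})$ pulls on average.
\end{enumerate}

Section~\ref{sec:prelims} sets up the problem. Section~\ref{sec:limits}
states the characterization and derives the worst-case price from it.
Section~\ref{sec:algorithms} presents the algorithms, including the one that
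completes the proof of the characterization. Section~\ref{sec:conclusion}
concludes.

\subsection*{Related Literature}

The closest works are \cite{kagrecha2022,glynn2015}, described above, and
\cite{agrawal2021}, which extends the track-and-stop method of
\cite{garivier2016} to mean--CVaR objectives under a known moment bound.
Fixed-budget exponents in nonparametric models are studied in
\cite{barrier2023}, and obstacles to a uniformly optimal exponent in
\cite{degenne2023,goldberger2026}. The reduction in \cite{balagopalan2026}
builds a fixed-budget algorithm from a fixed-confidence one, and the latter
does not exist in our model. For regret minimization, the cost of unknown
moments is analysed in \cite{ashutosh2021,genalti2026}, and
\cite{do2026} identifies tail conditions that remove it. One-sided guarantees
for a nonnegative heavy-tailed mean, without a moment bound, are obtained in
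\cite{vanparys2025}. We know of no earlier algorithm whose error decays
exponentially on all instances of the model of \cite{kagrecha2022}.

Our converse is the standard change-of-measure argument
\cite{kaufmann2016,garivier2019}. The product bound of
Lemma~\ref{lem:product} is classical for two simple hypotheses; see
\cite{polyanskiy2025}. Exponents that vary with the underlying distribution
have been characterized for finite alphabets or finitely many hypotheses, with
a fixed sample size in \cite{levitan2002,tuncel2005} and sequentially in
\cite{li2024,hsu2024}. In our problem the model is nonparametric, and it is
essential that the sample size be unbounded over the model.

We borrow several devices. Choosing the sample size from a pilot sample goes
back to Stein \cite{stein1945}. Guessing and then verifying, with a rarely
used fallback, appears in \cite{kiefer1963,yamamoto1979,lalitha2016}. Testing
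on small weak neighbourhoods follows \cite{zeitouni1991}, and splitting
hypotheses into countably many closed sets follows \cite{dembo1994} (see also
\cite{ermakov2014}). Our first explicit algorithm combines the median-of-bins
idea used in \cite{kagrecha2022} with Lepski's comparison across scales
\cite{lepski1990}. The second combines successive elimination
\cite{evendar2006} with truncation at an order statistic, as in the trimmed
mean \cite{lugosi2021}.

\section{Problem Formulation and Preliminaries}
\label{sec:prelims}

\subsection{Preliminaries}

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Let $X$ be an integrable loss
with distribution $\eta$ and quantile function $F_X^{-1}$. Its value at risk
is $F_X^{-1}(\alpha)$, and
$\mathrm{CVaR}_\alpha(X)=\beta^{-1}\int_\alpha^1F_X^{-1}(u)\,du$. The
objective is
\[
\rho(\eta)=\rho(X)=\xi_1\E X+\xi_2\,\mathrm{CVaR}_\alpha(X),
\]
where $\xi_1,\xi_2\ge0$ are not both zero. Rescaling the weights does not
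change the problem, so we assume $\xi_1+\xi_2/\beta=1$. Define
\[
w(u)=\xi_1+\frac{\xi_2}{\beta}\mathbf 1\{u>\alpha\},\qquad
\ell_v(x)=\xi_1x+\xi_2v+\frac{\xi_2}{\beta}(x-v)^+ .
\]
Then $0\le w\le1$, each $\ell_v$ is nondecreasing and $1$-Lipschitz, and
\begin{equation}
\label{eq:repr}
\rho(X)=\int_0^1w(u)F_X^{-1}(u)\,du=\min_{v\in\R}\E\,\ell_v(X).
\end{equation}
The minimum is attained at the value at risk \cite{rockafellar2002}. For
jointly distributed $X$ and $Y$, it follows that
\begin{equation}
\label{eq:lip}
\rho(X)\le\rho(Y)+\E(X-Y)^+ .
\end{equation}
In particular, $\rho$ is monotone and $|\rho(X)|\le\E|X|$.

We give $K$-tuples of distributions on $\R$ the topology of weak convergence.
It is induced by the metric
\[
\dist(\lambda,\nu)=\max_i\int|F_{\lambda_i}-F_{\nu_i}|\,d\Phi ,
\]
where $F_\eta$ is the distribution function of $\eta$, and $\Phi$ is the
standard normal distribution. We also write
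\[
S(\lambda,\nu)=\sum_{i=1}^K\KL(\lambda_i,\nu_i),\qquad
H(\lambda,\nu)^2=\sum_{i=1}^K\int\big(\sqrt{d\lambda_i}-\sqrt{d\nu_i}\big)^2 .
\]
The following facts are standard \cite{liese1987,polyanskiy2025}. The
Hellinger distance $H$ is a metric, and $H^2\le S$. Both $\KL$ and $H$ are
jointly lower semicontinuous in the weak topology. The Donsker--Varadhan
inequality states that $\KL(\eta,\zeta)\ge\E_\eta f-\log\E_\zeta e^f$ for
every $\eta$-integrable $f$. We will also use the fact that minimizing a
jointly lower semicontinuous function over a compact set, in one argument,
gives a lower semicontinuous function of the other.

For $p\in(1,2]$, let $p'=p/(p-1)$. Since
$e^z-1-z\le e^{z^+}\min(|z|,z^2)$, we have
\begin{equation}
\label{eq:exp}
e^z\le1+z+e^u|z|^r\qquad\text{for } u\ge0,\ z\le u,\ r\in(1,2].
\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only
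on $\alpha$ and on the moment orders $p,r$.

\subsection{Problem Formulation}

An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ with $K\ge2$. Each pull of
arm $i$ returns an independent copy of $X(i)\sim\nu_i$. For $p\in(1,2]$, let
\[
\sigma_p(\nu)=\max_i\big(\E|X(i)|^p\big)^{1/p},\qquad
\M(p,B)=\{\nu:\sigma_p(\nu)^p\le B\}.
\]
The set $\M(p,B)$ is compact. By uniform integrability and \eqref{eq:lip},
each $\rho(\nu_i)$ is continuous on it.

Our model $\M$ is that of \cite{kagrecha2022}, with ties excluded. It
consists of all $\nu$ such that $\sigma_p(\nu)<\infty$ for some $p\in(1,2]$
and $\rho(\nu_i)$ has a unique minimizer $a(\nu)$. We put
\[
\Delta_i=\rho(\nu_i)-\rho(\nu_{a(\nu)}),\qquad
\Delta(\nu)=\min_{i\ne a(\nu)}\Delta_i,\qquad
\Alt(\lambda)=\{\nu\in\M:a(\nu)\ne a(\lambda)\}.
\]
For each arm $a$, the set $\{\nu\in\M:a(\nu)=a\}$ is $\sigma$-compact, that
is, a countable union of compact sets. Indeed, it is the union of the sets
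$\{\nu\in\M(p,B):\rho(\nu_i)-\rho(\nu_a)\ge1/B\text{ for all }i\ne a\}$ over
rational $p$ and integer $B$.

The \emph{hardness} of $\nu$ at order $p$ is
\[
h_p(\nu)=\Big(4\,\big(2\sigma_p(\nu)/\Delta(\nu)\big)^p\Big)^{1/(p-1)} .
\]
Up to a constant, this is $(\sigma_p/\Delta)^{p'}$, the usual sample
complexity per arm under a known moment bound. Since $\Delta\le2\sigma_p$, we
always have $h_p\ge4$.

For each budget $T$, an algorithm consists of a sampling rule, a stopping
time $\tau\le T$ and a recommended arm, all possibly randomized. We write
$N_i$ for the number of pulls of arm $i$, and $p_e(\nu)$ for the probability
of recommending an arm other than $a(\nu)$. The dependence on $T$ is left
implicit.

\begin{definition}
An algorithm is \emph{statistically robust} if $p_e(\nu)\to0$ as $T\to\infty$
for every $\nu\in\M$. It is \emph{exponentially consistent} if, in addition,
\[
\Gamma(\nu):=\limsup_{T\to\infty}\frac{\E_\nu\tau}{\log(1/p_e(\nu))}<\infty
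\qquad\text{for every }\nu\in\M .
\]
The ratio is read as $0$ when $p_e(\nu)=0$.
\end{definition}

In these terms, Theorem~2 of \cite{kagrecha2022} implies that no algorithm
with $\tau\equiv T$ is exponentially consistent when $K=2$.

Throughout, $n=n(T)$ is an arbitrary sequence of positive integers with
\[
n\to\infty\qquad\text{and}\qquad n/T\to0 .
\]
It sets the scale of both $\E_\nu\tau$ and $\log(1/p_e)$. The choice
$n=\lceil T^{1-q}\rceil$ corresponds to the guarantees in
\cite{kagrecha2022}.

\section{Fundamental performance limits under early stopping}
\label{sec:limits}

We first state the characterization and its consequence for the worst case.
The rest of the section proves both, except for one construction that is
given in Section~\ref{sec:verify}.

A \emph{profile} is a pair of functions $C:\M\to(0,\infty)$ and
$c:\M\to[0,\infty)$. An algorithm \emph{achieves} the profile if it is
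statistically robust and, for every $\nu\in\M$,
\begin{equation}
\label{eq:achieve}
\limsup_{T\to\infty}\frac{\E_\nu\tau}{n}\le C(\nu),\qquad
\liminf_{T\to\infty}\frac{\log(1/p_e(\nu))}{n}\ge c(\nu).
\end{equation}
In that case $\Gamma\le C/c$ wherever $c>0$. The profile is \emph{regular} if
the sets $\{C<s\}$ and $\{c>s\}$ are $\sigma$-compact for every $s>0$. With
$\inf\emptyset=\infty$, define
\begin{equation}
\label{eq:Tc}
\T_c(\lambda)=\inf\Big\{\sum_{i=1}^Kt_i\ :\ t\in(0,\infty)^K,\
\sum_{i=1}^Kt_i\,\KL(\lambda_i,\nu_i)\ge c(\nu)\ \text{ for all }
\nu\in\Alt(\lambda)\Big\}.
\end{equation}

\begin{theorem}
\label{thm:exact}
Let $(C,c)$ be a profile.
\begin{enumerate}
\item[(i)] If some algorithm achieves it, then $C(\lambda)\ge\T_c(\lambda)$
for all $\lambda\in\M$.
\item[(ii)] If it is regular and $C(\lambda)\ge\T_c(\lambda)$ for all
$\lambda\in\M$, then some algorithm achieves it. This algorithm makes its
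pulls in at most three batches.
\end{enumerate}
\end{theorem}

A fixed expected budget corresponds to a constant $C$, and a fixed confidence
level to a constant $c$. Theorem~\ref{thm:exact} covers everything in
between, and reduces the design of an algorithm to an inequality between
divergences.

Regularity is a weak requirement. If $\E_\nu\tau$ and $p_e(\nu)$ are
continuous in $\nu$ on each set $\{a(\nu)=a\}$, for every $T$, then the two
limits in \eqref{eq:achieve} have the required level sets automatically. We
will check regularity as follows. Call a real function on a $\sigma$-compact
subset of $\M$ \emph{tame} if the preimage of every open set is
$\sigma$-compact. Open and closed subsets of a $\sigma$-compact metric space
are $\sigma$-compact, so semicontinuous functions are tame. A continuous
function of finitely many tame functions is tame, and tameness can be checked
separately on countably many $\sigma$-compact pieces. In particular,
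$\Delta$, $\sigma_p$ and $h_p$ are tame on the sets where they are finite.
Finally, a profile is regular whenever $C$ is an infimum, and $c$ a supremum,
of countably many tame functions, each taken on its own domain.

\begin{theorem}
\label{thm:price}
For a fixed number of arms, the optimal worst-case order of $\Gamma$ at
hardness $h$ is $h^2/\log h$, in the following sense.
\begin{enumerate}
\item[(i)] There is an exponentially consistent algorithm such that, for
every $\nu\in\M$ and every $p\in(1,2]$ with $\sigma_p(\nu)<\infty$,
\[
\Gamma(\nu)\le\frac{4K}{p-1}\cdot\frac{h_p(\nu)^2}{\log(1+h_p(\nu))}.
\]
\item[(ii)] For every exponentially consistent algorithm and every
$p\in(1,2]$, there is $\gamma>0$ such that, for all large $h$,
\[
\sup\{\Gamma(\lambda):\lambda\in\M,\ h_p(\lambda)\le h\}\ge
\gamma\,\frac{h^2}{\log h}.
\]
\end{enumerate}
\end{theorem}

The lower bounds rest on a known inequality.

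\begin{lemma}[\cite{kaufmann2016,garivier2019}]
\label{lem:com}
Let $\lambda\in\M$ and $\nu\in\Alt(\lambda)$, with $S(\lambda,\nu)<\infty$.
Every algorithm satisfies
\[
\sum_{i=1}^K\E_\lambda[N_i]\,\KL(\lambda_i,\nu_i)\ge
(1-p_e(\lambda))\log\frac1{p_e(\nu)}-\log2 .
\]
\end{lemma}

The left side is the divergence between the two laws of the stopped history.
The bound is the data processing inequality for the event that $a(\lambda)$
is recommended.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}(i)]
Fix $\lambda$, and pass to a subsequence along which $\E_\lambda[N_i]/n$
converges to some $t_i$ for each $i$. Then $\sum_it_i\le C(\lambda)$. By
Lemma~\ref{lem:com}, $\sum_it_i\KL(\lambda_i,\nu_i)\ge c(\nu)$ for every
$\nu\in\Alt(\lambda)$ with $S(\lambda,\nu)<\infty$. Adding any $\eps>0$ to
each $t_i$ makes this true for the remaining $\nu$ as well. Hence
$\T_c(\lambda)\le C(\lambda)+K\eps$.
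\end{IEEEproof}

\begin{lemma}
\label{lem:product}
Let $\lambda\in\M$ and $\nu\in\Alt(\lambda)$, with $S(\lambda,\nu)$ and
$S(\nu,\lambda)$ finite. Every exponentially consistent algorithm satisfies
\[
\Gamma(\lambda)\,\Gamma(\nu)\ge\frac1{S(\lambda,\nu)\,S(\nu,\lambda)} .
\]
\end{lemma}

\begin{IEEEproof}
Both error probabilities tend to zero. Lemma~\ref{lem:com} therefore shows
that they are positive for large $T$, and that
\[
S(\lambda,\nu)\,\E_\lambda\tau\ge(1-o(1))\log\frac1{p_e(\nu)},\qquad
S(\nu,\lambda)\,\E_\nu\tau\ge(1-o(1))\log\frac1{p_e(\lambda)} .
\]
Multiply the two inequalities and let $T\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:price}(ii)]
We perturb a tail, as in \cite{glynn2015,kagrecha2022}, but keep track of the
divergence in both directions. Let $P$ be the Pareto law with
$P(X>x)=x^{-3}$ for $x\ge1$. Define $\nu$ as follows: arm~1 has law $P$,
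arm~2 is a point mass with objective $2$, and any further arms are point
masses with objective $3$. These point masses lie in $[0,3/\beta]$, because
$\xi_1+\xi_2\ge\beta$. Since $\rho(P)\le\E_PX=3/2$, we have $a(\nu)=1$ and
$\Delta(\nu)\ge1/2$.

For $0<\eps\le\min(\beta,1/2)$, obtain $\lambda^\eps$ from $\nu$ by replacing
$P$ with
\[
P_\eps=(1-\eps)P+\eps P(\,\cdot\mid X>3/\eps).
\]
The quantile function of $P_\eps$ is nonnegative. It is at least $3/\eps$ on
$(1-\eps,1)$, where $w=1$. So $\rho(P_\eps)\ge3$ by \eqref{eq:repr}, which
gives $a(\lambda^\eps)=2$ and $\Delta(\lambda^\eps)\ge1$. The conditional law
above is that of $3X/\eps$ with $X\sim P$, and $\E_PX^p\le3$. The $p$th
moment of $P_\eps$ is thus at most $3+27\eps^{1-p}$, and
\begin{equation}
\label{eq:pairmoment}
\sigma_p(\lambda^\eps)^p\le30\beta^{-2}\eps^{1-p},\qquad
h_p(\lambda^\eps)\lesssim1/\eps .
\end{equation}
From $P_\eps\ge(1-\eps)P$ and from the convexity of $\KL$, respectively,
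\begin{equation}
\label{eq:pairkl}
S(\nu,\lambda^\eps)\le2\eps,\qquad S(\lambda^\eps,\nu)\le3\eps\log(3/\eps).
\end{equation}
Lemma~\ref{lem:product} now gives
$\Gamma(\lambda^\eps)\Gamma(\nu)\ge1/(6\eps^2\log(3/\eps))$. The number
$\Gamma(\nu)$ is finite and does not depend on $\eps$. Take $\eps$ to be a
suitable constant multiple of $1/h$.
\end{IEEEproof}

This pair of instances also explains the two earlier impossibility theorems.
By Theorem~\ref{thm:exact}(i), any achievable profile has
\[
c(\nu)\le3\eps\log(3/\eps)\,C(\lambda^\eps),\qquad
c(\lambda^\eps)\le2\eps\,C(\nu).
\]
If $C$ is bounded, the first inequality forces $c(\nu)=0$. The second shows
that $c$ cannot be bounded away from zero. Neither prevents $C$ from being
finite and $c$ from being positive everywhere.

Rescaling the pair gives a lower bound that we will compare with an explicit
algorithm.

\begin{corollary}
\label{cor:tradeoff}
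Let $1<r\le p\le2$. Suppose that an exponentially consistent algorithm has
$\Gamma(\nu)\le L\,\Delta(\nu)^{-p'}$ on $\M\cap\M(p,1)$. Then, for every
$\sigma\ge1$ and every $x>0$ below a constant depending only on $\alpha$ and
$r$, there is $\lambda\in\M$ with $\sigma_r(\lambda)\le\sigma$,
$\Delta(\lambda)\ge x$ and
\[
\Gamma(\lambda)\gtrsim\frac{\sigma^{2r'}x^{p'-2r'}}{L\log(\sigma/x)} .
\]
\end{corollary}

\begin{IEEEproof}
Take $\eps=(30\beta^{-2}(x/\sigma)^r)^{1/(r-1)}$, and multiply all losses in
$\nu$ and $\lambda^\eps$ by $x$. This preserves \eqref{eq:pairkl}. For small
$x$, the first instance lies in $\M(p,1)$ and has gap at least $x/2$. The
second has gap at least $x$, and it has $\sigma_r\le\sigma$ by
\eqref{eq:pairmoment}. Apply Lemma~\ref{lem:product}.
\end{IEEEproof}

For the upper bound, we need to know that no pair of instances is much closer
than the pair in \eqref{eq:pairkl}. The next lemma is proved in
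Appendix~\ref{app:kl}.

\begin{lemma}
\label{lem:kl}
Let $p,r\in(1,2]$ and $x,A,A'>0$. Suppose that the distributions
$\eta,\zeta$ satisfy
\[
|\rho(\eta)-\rho(\zeta)|\ge x,\qquad \E_\eta|X|^p\le x^pA^{p-1}/4,\qquad
\E_\zeta|X|^r\le x^r(A')^{r-1}/4 .
\]
Then
\[
\KL(\eta,\zeta)\ge\frac{r-1}{4}\cdot\frac{\log(1+A/A')}{A}
\ge\frac{r-1}{4(A+A')} .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:price}(i)]
Let $\nu\in\Alt(\lambda)$, and put $a=a(\lambda)$ and $b=a(\nu)$. Adding the
inequalities $\rho(\lambda_b)-\rho(\lambda_a)\ge\Delta(\lambda)$ and
$\rho(\nu_a)-\rho(\nu_b)\ge\Delta(\nu)$ shows that, for $i=a$ or $i=b$,
\begin{equation}
\label{eq:shift}
|\rho(\lambda_i)-\rho(\nu_i)|\ge x:=\frac{\Delta(\lambda)+\Delta(\nu)}2 .
\end{equation}
Whenever $h_p(\lambda)$ and $h_r(\nu)$ are finite, Lemma~\ref{lem:kl} applies
to this arm with $A=h_p(\lambda)$ and $A'=h_r(\nu)$. Since $A'\ge1$,
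concavity gives $\log(1+A/A')\ge\log(1+A)/A'$. Therefore
\begin{equation}
\label{eq:factor}
\frac{h_p(\lambda)}{\log(1+h_p(\lambda))}\,S(\lambda,\nu)\ge
\frac{r-1}{4h_r(\nu)} .
\end{equation}
Define
\[
C(\lambda)=K\inf_p\frac{h_p(\lambda)}{\log(1+h_p(\lambda))},\qquad
c(\nu)=\sup_r\frac{r-1}{4h_r(\nu)},
\]
where $p$ and $r$ range over the rationals in $(1,2]$ at which the hardness
is finite. This profile is regular. By \eqref{eq:factor}, the vector with all
entries $C(\lambda)/K$ is feasible in \eqref{eq:Tc}.
Theorem~\ref{thm:exact}(ii) gives an algorithm with $\Gamma\le C/c$, which is
the claim for rational $p$. For other $p$, approach $p$ from below and use
dominated convergence.
\end{IEEEproof}

\section{Statistically robust algorithms with early stopping}
\label{sec:algorithms}

We present three algorithms. The first is the most general, the second has
the sharpest finite-sample bounds, and the third attains the exact limits of
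Theorem~\ref{thm:exact}. None of them needs a valid moment bound.

\subsection{An algorithm utilizing bins of several sizes}
\label{sec:bins}

In this subsection the problem is arbitrary. The observations may lie in any
measurable space, $\mathcal D$ is any set of instances, and the correct
answer $a(\nu)$ is any function on $\mathcal D$ with finitely many values. We
allow $K=1$, which is composite hypothesis testing.

Suppose that we are given a fixed-budget algorithm $\pi$ that is consistent
on $\mathcal D$, with no guarantee on its rate. Write $\pi_m$ for its version
with budget $m$. Let $m(\nu)$ be the least power of two such that $\pi_m$
errs on $\nu$ with probability at most $1/4$ for all powers of two
$m\ge m(\nu)$. A majority vote over bins of size $m(\nu)$ would have an
exponentially small error, but $m(\nu)$ is unknown.
Algorithm~\ref{alg:bins} therefore stops only when a bin size agrees with all
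larger ones. Here $W$ is the largest power of two not exceeding
$\min(\sqrt n,T/(Kn))$, so that $W\to\infty$.

\begin{algorithm}[ht]
\caption{Voting across bin sizes}
\label{alg:bins}
\begin{algorithmic}
\For{$k=1,2,4,\dots,W$}
\State Pull each arm until it has $nk$ samples
\For{$m=k,2k,4k,\dots,W$}
\State Cut the samples of each arm into $\lfloor nk/m\rfloor$ disjoint bins
of size $m$
\State For each $j$, run an independent copy of $\pi_m$ on the $j$th bins of
the arms
\EndFor
\State If one answer has a strict majority of the runs for every such $m$,
stop and output it
\EndFor
\State Output an arbitrary answer
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:bins}
For every $\nu\in\mathcal D$ with $m(\nu)\le W$, Algorithm~\ref{alg:bins}
satisfies $\tau\le T$ and
\[
p_e(\nu)\le\log_2(2W)\,e^{-n/(16m(\nu))},\qquad
\E_\nu\tau\le Kn\Big(m(\nu)+W\log_2(2W)\,e^{-\sqrt n/16}\Big).
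\]
Consequently, $p_e(\nu)\to0$ and $\Gamma(\nu)\le16K\,m(\nu)^2$ for every
$\nu\in\mathcal D$.
\end{theorem}

\begin{IEEEproof}
Clearly $\tau\le KnW\le T$. Generate all samples and runs in advance. Call
$(k,m)$ bad if $a(\nu)$ lacks a strict majority at stage $k$ and bin size
$m$. There are at least $nk/(2m)$ independent runs. For $m\ge m(\nu)$,
Hoeffding's inequality shows that $(k,m)$ is bad with probability at most
$e^{-nk/(16m)}$.

Suppose that $(k,\max(k,m(\nu)))$ is bad for none of the $\log_2(2W)$ stages
$k$. Then no stage outputs a wrong answer, and the stage $k=W$, if reached,
outputs the right one. Since $k/\max(k,m(\nu))\ge1/m(\nu)$, the first bound
follows.

The algorithm continues past the stage $k=m(\nu)$ only if some pair
$(m(\nu),m)$ is bad. This has probability at most
$\log_2(2W)e^{-n/(16W)}$, and $n/W\ge\sqrt n$. The second bound follows.
\end{IEEEproof}

Thus any identification problem that can be solved consistently can be solved
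with exponentially small error. For example, uniform exploration with the
empirical objective is consistent when the arms merely have finite means, so
exponential consistency extends to that larger model.

\subsection{An algorithm utilizing data-driven truncation}
\label{sec:truncation}

Truncation introduces a bias, which is usually controlled through an assumed
moment bound. We measure the bias on the sample instead, and add it to the
confidence radius. The truncation level is also read from the sample. This
possibility was raised, but not analysed, in \cite{kagrecha2022}.

\medskip
{\bf \noindent Concentration}
\medskip

Let $X_1,\dots,X_N$ be independent copies of $X$, with $N\ge n$. Let $\hat b$
be the $n$th largest of $|X_1|,\dots,|X_N|$. Project each sample onto
$[-\hat b,\hat b]$, and let $\hat\rho$ be the objective of the empirical
distribution of the projected samples. Define the \emph{overshoot}
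\[
D=\frac1N\sum_{j=1}^N\big(|X_j|-\hat b\big)^+ .
\]
Neither statistic depends on a moment order or a moment bound.

\begin{theorem}
\label{thm:conc}
Let $r\in(1,2]$, $\sigma>0$ and $\E|X|^r\le\sigma^r$. There is $\gamma>0$,
depending only on $r$ and $\alpha$, such that for all $x>0$,
\begin{align}
\pbb\big(|\hat\rho-\rho(X)|>D+x\big)&\le
6\exp\big(-\gamma\min\{n,\,N(x/\sigma)^{r'}\}\big),\label{eq:conc1}\\
\pbb\big(|\hat\rho-\rho(X)|>10\,\sigma(n/N)^{1/r'}\big)&\le6e^{-\gamma n}.
\label{eq:conc2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:conc}. Inequality \eqref{eq:conc2} is of
the kind known for trimmed means. The one that matters for stopping is
\eqref{eq:conc1}. It holds for every $x$, even when the truncation level is
far too low for $\hat\rho$ itself to be accurate.

\medskip
{\bf \noindent Performance Evaluation}
\medskip

Algorithm~\ref{alg:elim} has a tuning parameter $p\in(1,2]$, for which $p=2$
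is a natural choice. The arms need not have a finite $p$th moment. Let $R$ be
the largest integer with $2^{R+1}Kn\le T$. This ensures $\tau\le T$.

\begin{algorithm}[ht]
\caption{Elimination with measured truncation bias}
\label{alg:elim}
\begin{algorithmic}
\For{$k=1,\dots,R$}
\State Draw $2^kn$ fresh samples from each surviving arm $i$, and compute
$\hat\rho_i$ and $D_i$ from them
\State Give arm $i$ the closed interval with centre $\hat\rho_i$ and radius
$D_i+2^{-k/p'}$
\State Remove every arm whose interval lies strictly above that of another
surviving arm
\State If one arm remains, stop and output it
\EndFor
\State Output a surviving arm with the smallest $\hat\rho_i$ in round $R$
\end{algorithmic}
\end{algorithm}

When $\sigma_p(\nu)<\infty$, let $\kappa(\nu)$ be the least $\kappa\ge1$ such
that
\[
\int_{1-1/\kappa}^1F_{|X(i)|}^{-1}(u)^p\,du\le1\qquad\text{for all }i .
\]
This number measures how far into the tails the $p$th moments reach. It is
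bounded on any family of instances whose $p$th powers are uniformly
integrable, however small the gaps.

\begin{theorem}
\label{thm:elim}
Let $\nu\in\M$ and $r\in(1,p]$ with $\sigma_r(\nu)<\infty$. Put
$\sigma=\max(1,\sigma_r(\nu))$ and $\bar\Delta=\min(1,\Delta(\nu))$. There
are $A,\gamma>0$, depending only on $\alpha,p,r$, such that the following
holds. If $n\ge A$ and $T\ge AKn(\sigma/\Delta(\nu))^{r'}$, then
Algorithm~\ref{alg:elim} satisfies
\begin{align*}
p_e(\nu)&\le\bar p_e:=6K\log_2(T)
\exp\big(-\gamma n\,\bar\Delta^{\,r'-p'}/\sigma^{r'}\big),\\
\E_\nu\tau&\le An\sum_{i\ne a(\nu)}(\sigma/\Delta_i)^{r'}+T\bar p_e .
\end{align*}
If moreover $r=p$ and $n\ge\sigma^{p'}$, then
\[
\E_\nu\tau\le An\sum_{i\ne a(\nu)}\big(\Delta_i^{-p'}+\kappa(\nu)\big)
+T\bar p_e .
\]
\end{theorem}

The proof is in Appendix~\ref{app:elim}. Suppose that $n/\log T\to\infty$, so
that $T\bar p_e\to0$. We draw three conclusions.

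First, the algorithm is exponentially consistent. With
$n=\lceil T^{1-q}\rceil$, it has error probability
$O(\exp(-\gamma_\nu T^{1-q}))$, for some $\gamma_\nu>0$, and expected sample
size $O(T^{1-q})$ on every instance $\nu\in\M$.

Second, if the $p$th moments are finite and $\sigma=\max(1,\sigma_p(\nu))$,
then
\[
\Gamma(\nu)\lesssim\sum_{i\ne a(\nu)}(\sigma/\Delta_i)^{p'}
+K\sigma^{p'}\kappa(\nu).
\]
The sum is the usual complexity of elimination with known $\sigma$. The last
term does not involve the gaps.

Third, $\Gamma\lesssim K\Delta^{-p'}$ on $\M\cap\M(p,1)$. For $r\le p$ and
$x\le1\le\sigma$, we also have $\Gamma\lesssim K\sigma^{2r'}x^{p'-2r'}$ on
all instances with $\sigma_r\le\sigma$ and gap at least $x$. By
Corollary~\ref{cor:tradeoff}, for fixed $K$ and small $x$, no algorithm with
the former guarantee can improve the latter by more than a logarithmic
factor. This holds for all $r$, $\sigma$ and $x$ simultaneously.

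\subsection{An optimal algorithm utilizing a pilot sample}
\label{sec:verify}

We now prove Theorem~\ref{thm:exact}(ii). The natural approach is to estimate
the instance from a pilot sample, and to use the allocation that solves
\eqref{eq:Tc} at the estimate. However, $\T_c$ need not be continuous, and
every weak neighbourhood of an instance contains instances with other optimal
arms. We get around this with finite lists of precomputed plans, which grow
slowly with $T$.

A \emph{plan} is a triple $(\lambda,\eps,t)$, consisting of a centre
$\lambda\in\M$, a radius $\eps>0$ and an allocation $t\in(0,\infty)^K$. Its
\emph{cost} is $\sum_it_i$.

\begin{lemma}
\label{lem:plans}
Let $(C,c)$ be a regular profile with $C\ge\T_c$. There are finite lists of
plans $\mathcal L_1,\mathcal L_2,\dots$ such that, for every $\nu\in\M$,
every $s>C(\nu)$ and every $s'<c(\nu)$, the following hold for all large $J$.
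\begin{enumerate}
\item[(a)] Some plan in $\mathcal L_J$ has $\dist(\nu,\lambda)\le\eps$ and
cost less than $s$.
\item[(b)] Every plan in $\mathcal L_J$ with $a(\lambda)\ne a(\nu)$ has
$\dist(\nu,\lambda)>5\eps$, and satisfies $\sum_it_i\KL(\mu_i,\nu_i)>s'$ for
every tuple of distributions $\mu$ with $\dist(\mu,\lambda)\le5\eps$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For each positive rational $y$ and each arm $a$, write
$\{C<y\}\cap\{a(\cdot)=a\}$ as a countable union of compact sets. Enumerate
all these compact sets as $F_1,F_2,\dots$, and let $y_j$ be the rational
attached to $F_j$. Do the same with $\{c>z\}\cap\{a(\cdot)=a\}$ for positive
rational $z$, obtaining compact sets $G_l$ and rationals $z_l$. Empty sets
are allowed.

Fix $J$, an index $j\le J$ and a point $\lambda\in F_j$. Since
$\T_c(\lambda)\le C(\lambda)<y_j$, some $t$ with $\sum_it_i<y_j$ is feasible
in \eqref{eq:Tc}. Consider any $l\le J$ such that $G_l$ is nonempty and its
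optimal arm differs from $a(\lambda)$. The function
\[
\mu\longmapsto\min_{\nu\in G_l}\sum_it_i\KL(\mu_i,\nu_i)
\]
is lower semicontinuous. It exceeds $z_l$ at $\mu=\lambda$, because the
minimum is attained and $c>z_l$ on $G_l$. Hence we can choose $\eps>0$ such
that, for all these finitely many $l$, the function exceeds $z_l$ on the
closed ball of radius $5\eps$ around $\lambda$. Decrease $\eps$ until this
ball also misses every $F_{j'}$ with $j'\le J$ whose optimal arm differs from
$a(\lambda)$. This is possible because those sets are compact and do not
contain $\lambda$.

We have attached a plan $(\lambda,\eps,t)$ to each $\lambda\in F_j$. Finitely
many of the open balls with centres $\lambda$ and radii $\eps$ cover $F_j$.
Let $\mathcal L_J$ collect the corresponding plans for all $j\le J$.

Given $\nu$ and $s$, there is $j$ with $\nu\in F_j$ and $y_j<s$. For
$J\ge j$, this gives (a) and the first part of (b). The second part of (b) is
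trivial if $s'<0$. Otherwise there is $l$ with $\nu\in G_l$ and $z_l>s'$, and
it holds for $J\ge l$.
\end{IEEEproof}

Put
\[
u=\min\big(n^{1/10},\sqrt{T/n}\big),\qquad m=\lceil\sqrt n\rceil,\qquad
N=\lfloor\min(T/2,n^2)/K\rfloor .
\]
Let $J$ be the largest integer in $[1,T]$ such that every plan in
$\mathcal L_J$ has radius at least $1/u$ and cost at most $u$. Since
$u\to\infty$ and each list is finite, $J\to\infty$.

\begin{algorithm}[ht]
\caption{Choose a plan and verify it}
\label{alg:verify}
\begin{algorithmic}[1]
\State Pull each arm $m$ times, and let $\hat\nu$ be the tuple of empirical
distributions. Among the plans in $\mathcal L_J$ with
$\dist(\hat\nu,\lambda)\le2\eps$, choose one of least cost. If there is none,
go to step~3.
\State Draw $\lceil t_in\rceil+m$ fresh samples from each arm $i$, with
empirical distributions $\tilde\nu$. If $\dist(\tilde\nu,\lambda)\le4\eps$,
stop and output $a(\lambda)$.
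\State Draw $N$ fresh samples from each arm. Compute $\hat\rho_i$ as in
Section~\ref{sec:truncation}, with $\lceil\sqrt{nN}\rceil$ in place of $n$.
Output an arm with the smallest $\hat\rho_i$.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}(ii)]
The first two steps of Algorithm~\ref{alg:verify} use at most
$nu+K(2m+1)=o(T)$ pulls. So, for large $T$, the algorithm is well defined and
$\tau\le\min(T,2n^2)$. For the finitely many other budgets, output arm~1
without sampling. Fix $\nu\in\M$, $s>C(\nu)$ and $s'<c(\nu)$, and let $T$ be
large enough for Lemma~\ref{lem:plans} to apply.

\emph{Consistency and sample size.} Let $\mathcal G$ be the event that
$\hat\nu$, and also $\tilde\nu$ if it is formed, lie within $1/u$ of $\nu$.
Each empirical distribution uses at least $m$ samples, and $\dist$ is bounded
by the largest uniform distance between distribution functions. The
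Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart1990} gives
\[
\pbb(\mathcal G^c)\le4Ke^{-2m/u^2}\le4K\exp(-2n^{3/10}).
\]
On $\mathcal G$, the plan in Lemma~\ref{lem:plans}(a) is eligible in step~1.
A plan $(\lambda,\eps,t)$ of cost less than $s$ is therefore chosen. It has
$\dist(\nu,\lambda)\le3\eps$, so $a(\lambda)=a(\nu)$ by
Lemma~\ref{lem:plans}(b), and $\dist(\tilde\nu,\lambda)\le4\eps$. The
algorithm thus stops in step~2 with the correct answer. It follows that
$p_e(\nu)\to0$ and
\[
\E_\nu\tau\le sn+K(2m+1)+2n^2\,\pbb(\mathcal G^c)=sn+o(n).
\]

\emph{Errors in step 2.} Condition on the pilot sample, and suppose that the
chosen plan has $a(\lambda)\ne a(\nu)$. Let $n_i=\lceil t_in\rceil+m$.
Partition $\R$ into $Q=\lceil u\rceil$ intervals of $\Phi$-measure $1/Q$. Let
$\theta_i$ be the vector of frequencies of these intervals among the $n_i$
fresh samples of arm $i$. For each value of
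$\theta=(\theta_1,\dots,\theta_K)$ that has positive probability, define
\[
\mu^\theta_i=\sum_{I:\ \theta_i(I)>0}\theta_i(I)\,\nu_i(\,\cdot\mid I).
\]
Then $\KL(\mu^\theta_i,\nu_i)=\sum_I\theta_i(I)\log(\theta_i(I)/\nu_i(I))$.
By the standard bound on the probability of a type \cite{cover2006}, the
value $\theta$ occurs with probability at most
$\exp(-\sum_in_i\KL(\mu_i^\theta,\nu_i))$.

The distributions $\mu_i^\theta$ and $\tilde\nu_i$ give the same mass to each
interval $I$. Their distribution functions therefore differ by at most
$\theta_i(I)$ on $I$, and $\dist(\mu^\theta,\tilde\nu)\le1/Q\le\eps$. If the
algorithm stops in step~2, then $\dist(\mu^\theta,\lambda)\le5\eps$. By
Lemma~\ref{lem:plans}(b) and $n_i\ge t_in$, each $\theta$ with this property
has probability at most $e^{-s'n}$. The number of values of $\theta$ is at
most
\[
(nu+m+2)^{KQ}=\exp\big(O(n^{1/10}\log n)\big).
\]
This bound does not depend on the plan. Hence step~2 outputs a wrong arm with
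probability at most $e^{-s'n+o(n)}$.

\emph{Errors in step 3.} Let $\tilde n=\lceil\sqrt{nN}\rceil$. Since
$N/n\to\infty$, we have $\tilde n/N\to0$ and $\tilde n/n\to\infty$. By
\eqref{eq:conc2}, for large $T$ all estimates have error less than
$\Delta(\nu)/2$, except with probability at most $6Ke^{-\gamma\tilde n}$.
This is eventually smaller than $e^{-s'n}$.

Letting $s\downarrow C(\nu)$ and $s'\uparrow c(\nu)$ gives
\eqref{eq:achieve}.
\end{IEEEproof}

The proof of Theorem~\ref{thm:exact} is unchanged if $\M$ is replaced by any
$\sigma$-compact subset of it. The theorem therefore also describes
algorithms that are specialized to a smaller model.

\medskip
{\bf \noindent Performance Evaluation}
\medskip

We finish by comparing robust algorithms with the best fixed-confidence
algorithm that is told a moment bound. Fix $p\in(1,2]$ and any sequence
$1\le B_1<B_2<\cdots$ tending to infinity. Let $\M_k=\M(p,B_k)$ and
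$\M_0=\emptyset$. For $\lambda\in\M\cap\M_k$, let $\mathcal A_k(\lambda)$ be
the set of $\nu\in\M_k$ in which $a(\lambda)$ is not the unique optimal arm,
and put
\begin{equation}
\label{eq:Tk}
T_k^*(\lambda)=\inf\Big\{\sum_it_i\ :\ t\in(0,\infty)^K,\
\sum_it_i\KL(\lambda_i,\nu_i)\ge1\ \text{ for all }
\nu\in\mathcal A_k(\lambda)\Big\}.
\end{equation}
This is the characteristic time of \cite{agrawal2021}, denoted there by
$V(\lambda)^{-1}$. For instances in the interior of the class, that paper
shows that $(1+o(1))T_k^*(\lambda)\log(1/\delta)$ expected pulls are
necessary and sufficient for an algorithm whose error is at most $\delta$
throughout $\M_k$.

For $\lambda\in\M_k\setminus\M_{k-1}$, the number $B_k$ is the tightest valid
bound in the sequence. For such $\lambda$, define
\[
d(\lambda)=\min\Big\{B_k^{-1/(2(p-1))},\
\inf_{\nu\in\M_{k-1}}H(\lambda,\nu)\Big\}.
\]
It lies in $(0,1]$, since $\M_{k-1}$ is compact and $H$ is lower
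semicontinuous.

\begin{theorem}
\label{thm:oracle}
There is an algorithm that is exponentially consistent on all of $\M$ and
satisfies, for every $k$ and every
$\lambda\in\M\cap(\M_k\setminus\M_{k-1})$,
\[
\Gamma(\lambda)\le\bigg(\sqrt{T_k^*(\lambda)}+\frac{\sqrt K}{d(\lambda)}
\bigg)^2+\frac K{d(\lambda)^4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The quantity $d(\lambda)$ measures
how easy it is to see that the smaller bound $B_{k-1}$ is false, and it does
not involve the gaps. Consider instances in $\M_k$ that stay a positive
Hellinger distance from $\M_{k-1}$, and whose gaps shrink so that
$T_k^*\to\infty$. Along them, $\Gamma\le(1+o(1))T_k^*$. Hence one algorithm
is, to first order, at least as efficient as each of the specialized
algorithms, and it remains exponentially consistent when all of their
assumptions fail. We use $T_k^*$ only as a benchmark. It is not claimed to be
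a lower bound for algorithms whose confidence level varies with the instance.

\section{Concluding Remarks}
\label{sec:conclusion}

Statistical robustness is compatible with exponential error decay, provided
that both the sample size and the confidence level may depend on the
instance. Among regular profiles, the change-of-measure inequality is the
only constraint on that dependence. In the worst case, robustness raises the
cost per nat of confidence from $O(h)$ to $\Theta(h^2/\log h)$. When the
difficulty comes from small gaps, an unknown moment bound costs nothing to
first order against the fixed-confidence benchmark.

These results do not contradict \cite{glynn2015,kagrecha2022}. The error is
exponentially small in the expected number of pulls, and not in the budget
$T$. The user also cannot fix the error probability in advance.

Two questions remain. Algorithm~\ref{alg:verify} comes from a compactness
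argument, so the upper bounds in Theorems~\ref{thm:exact},
\ref{thm:price} and~\ref{thm:oracle} are asymptotic existence results. An
efficient algorithm with the same constants and finite-sample bounds would be
valuable. It would also be useful to find the optimal dependence on $K$ in
the trade-off of Corollary~\ref{cor:tradeoff}.

\appendices

\section{Proof of Lemma~\ref{lem:kl}}
\label{app:kl}

There is a $1$-Lipschitz function $f$ with $f(0)=0$ and
$\E_\eta f-\E_\zeta f\ge x$. Indeed, if $\rho(\eta)>\rho(\zeta)$, take
$f=\ell_v-\ell_v(0)$, where $v$ attains the minimum in \eqref{eq:repr} for
$\zeta$. Otherwise take $f=\ell_v(0)-\ell_v$, where $v$ attains it for
$\eta$. Put $Y=f(X)/x$ and $Z=\min(Y,A)$. Then $|Z|\le|Y|\le|X|/x$, and
\[
\E_\eta Z\ge\E_\eta Y-\frac{\E_\eta|Y|^p}{A^{p-1}}\ge\E_\eta Y-\frac14
\ge\E_\zeta Y+\frac34 .
\]
Let $y=\frac12\log(1+A/A')$ and $\theta=(r-1)y/A$, so that
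$\theta Z\le(r-1)y$. By \eqref{eq:exp},
\[
\log\E_\zeta e^{\theta Z}\le\theta\,\E_\zeta Z
+e^{(r-1)y}\theta^r\E_\zeta|Z|^r
\le\theta\,\E_\zeta Y+\frac\theta4\big(e^y\theta A'\big)^{r-1}.
\]
Since $ye^y\le(e^y-1)e^y\le e^{2y}-1=A/A'$, we have $e^y\theta A'\le1$. The
Donsker--Varadhan inequality now gives
\[
\KL(\eta,\zeta)\ge\theta\,\E_\eta Z-\log\E_\zeta e^{\theta Z}\ge\frac\theta2
=\frac{r-1}4\cdot\frac{\log(1+A/A')}A .
\]
The second inequality of the lemma follows from $\log(1+z)\ge z/(1+z)$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:conc}}
\label{app:conc}

By scaling, assume $\sigma=1$. Put
\[
b=(8N/n)^{1/r},\qquad L=\min(n,Nx^{r'}).
\]
The constant $\gamma\in(0,1]$ may decrease from line to line, and depends
only on $r$ and $\alpha$. We use the following form of the Chernoff bound: a
binomial variable with mean at most $y/8$ is at least $y$ with probability at
most $(e/8)^y\le e^{-y}$. Since $\pbb(|X|>b)\le n/(8N)$, it gives
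\begin{equation}
\label{eq:level}
\pbb(\hat b>b)\le e^{-n}.
\end{equation}

\emph{Step 1: averages of variables bounded on one side.} Let
$V_1,\dots,V_N$ be independent copies of $V$, where $V\le b$ and
$\E|V|^r\le1$. Take $\theta=\min\{1/b,(x/(2e))^{1/(r-1)}\}$. By
\eqref{eq:exp} with $u=1$, we have
$\log\E e^{\theta(V-\E V)}\le e\theta^r\le\theta x/2$. Hence
\begin{equation}
\label{eq:onesided}
\pbb\Big(\frac1N\sum_jV_j>\E V+x\Big)\le e^{-N\theta x/2}\le e^{-\gamma L}.
\end{equation}
The last step uses $Nx/b=(Nx^{r'})^{1/r'}(n/8)^{1/r}\ge L/8$ and
$Nx\cdot x^{1/(r-1)}=Nx^{r'}\ge L$.

\emph{Step 2: the empirical objective.} Let $Y_1,\dots,Y_N$ be independent
copies of $Y$, where $\E|Y|^r\le1$. Write $\rho_N(Y)$ for the objective of
their empirical distribution. We claim that
\begin{align}
\pbb\big(\rho_N(Y)>\rho(Y)+x\big)&\le e^{-\gamma L}&&\text{if }Y\le b,
\label{eq:up}\\
\pbb\big(\rho_N(Y)<\rho(Y)-x\big)&\le4e^{-\gamma L}&&\text{if }Y\ge-b.
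\label{eq:down}
\end{align}
For \eqref{eq:up}, let $v$ attain the minimum in \eqref{eq:repr} for $Y$.
Then $\rho_N(Y)\le\frac1N\sum_j\ell_v(Y_j)$. Apply \eqref{eq:onesided} to
$V=\ell_v(Y)-\ell_v(0)$, which satisfies $|V|\le|Y|$ and $V\le Y^+\le b$.

For \eqref{eq:down}, represent $Y_j=F_Y^{-1}(U_j)$ with independent uniform
variables $U_j$. Let $\hat\beta$ be the fraction of indices with
$U_j>\alpha$, and let $\hat v$ be the empirical value at risk. From
$(Y_j-\hat v)^+\ge\mathbf 1\{U_j>\alpha\}(Y_j-\hat v)$ and
$\xi_2/\beta\le1$, we get
\[
\rho_N(Y)=\frac1N\sum_j\ell_{\hat v}(Y_j)\ge
\frac1N\sum_jw(U_j)Y_j-|\hat v|\,|\hat\beta-\beta| .
\]
The variables $V_j=-w(U_j)Y_j$ are at most $b$, have $r$th absolute moment at
most one, and have mean $-\rho(Y)$. By \eqref{eq:onesided} with $x/2$ in
place of $x$, the average on the right is at least $\rho(Y)-x/2$, except with
probability $e^{-\gamma L}$.

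Let $\alpha_0=\min(\alpha,\beta)$ and $v_0=8/\alpha_0$. If $|\hat v|>v_0$,
then at least $\alpha_0N$ samples have $|Y_j|>v_0$. Since
$\pbb(|Y|>v_0)\le\alpha_0/8$, this has probability at most $e^{-\alpha_0N}$.
By Hoeffding's inequality, $|\hat\beta-\beta|>x/(2v_0)$ has probability at
most $2\exp(-Nx^2/(2v_0^2))$. Finally, $N\ge L$, and
$Nx^2\ge\min(N,Nx^{r'})\ge L$ because $r'\ge2$. This proves \eqref{eq:down}.

\emph{Step 3: proof of \eqref{eq:conc1}.} Suppose that $\hat b\le b$, and let
$\tilde X_j$ be the projection of $X_j$ onto $[-\hat b,\hat b]$. Both
$\tilde X_j-\min(X_j,b)$ and $\max(X_j,-b)-\tilde X_j$ are at most
$(|X_j|-\hat b)^+$. Applying \eqref{eq:lip} under the empirical distribution
gives
\[
\rho_N(\max(X,-b))-D\le\hat\rho\le\rho_N(\min(X,b))+D .
\]
By monotonicity, $\rho(\min(X,b))\le\rho(X)\le\rho(\max(X,-b))$. Now
\eqref{eq:conc1} follows from \eqref{eq:level}, \eqref{eq:up} and
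\eqref{eq:down}.

\emph{Step 4: proof of \eqref{eq:conc2}.} Take $x=(n/N)^{1/r'}$, so that
$L=n$. Let $Y$ and $Y_j$ be the projections of $X$ and $X_j$ onto $[-b,b]$.
If $\hat b\le b$, then $\tilde X_j$ and $Y_j$ differ for fewer than $n$
indices, each time by at most $b$. By \eqref{eq:lip},
\[
|\hat\rho-\rho_N(Y)|\le nb/N\le8x,\qquad
|\rho(Y)-\rho(X)|\le\E(|X|-b)^+\le b^{1-r}\le x .
\]
Both \eqref{eq:up} and \eqref{eq:down} apply to $Y$. Together with
\eqref{eq:level}, they give \eqref{eq:conc2}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:elim}}
\label{app:elim}

Write $a=a(\nu)$, $\Delta=\Delta(\nu)$ and $\eps_k=2^{-k/p'}$. Generate the
samples of all arms in all rounds in advance, whether or not they are used.
Note that $\sigma/\Delta_i\ge1/2$ for $i\ne a$. In particular, $R\ge1$ when
$A$ is large.

\emph{Probability of error.} If the interval of $a$ lies above that of
another arm in round $k$, then one of these two arms, say $j$, has
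\[
|\hat\rho_j-\rho(\nu_j)|>D_j+x_k,\qquad x_k=\eps_k+\Delta/2 .
\]
Since $r'\ge p'$,
\[
2^kn\,x_k^{r'}\ge2^kn\,\eps_k^{p'}(\bar\Delta/2)^{r'-p'}
=n(\bar\Delta/2)^{r'-p'}.
\]
By \eqref{eq:conc1} and a union bound, arm $a$ is removed with probability at
most $6KR\exp(-\gamma n\bar\Delta^{\,r'-p'}/\sigma^{r'})$, after decreasing
$\gamma$.

Next, $2^Rn>T/(4K)$. For large $A$, the assumption on $T$ therefore gives
$10\sigma2^{-R/r'}<\Delta/2$. By \eqref{eq:conc2}, arm $a$ has the strictly
smallest estimate in round $R$, except with probability $6Ke^{-\gamma n}$.
Since $R+1\le\log_2T$, the two probabilities add up to at most $\bar p_e$.

\emph{Expected sample size.} Define
\[
\psi(u)=\max_j\int_{1-u}^1F_{|X(j)|}^{-1}(s)\,ds .
\]
Consider $N=2^kn$ samples $X_1,\dots,X_N$ of arm $j$. Then $ND_j$ is at most
the sum of the $n$ largest absolute values. For every $y\ge0$, this sum is at
most $ny+\sum_l(|X_l|-y)^+$. Choosing $y=F_{|X(j)|}^{-1}(1-2^{-k})$ and
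taking expectations shows that $\E D_j\le\psi(2^{-k})$.

Fix $i\ne a$. Say that round $k$ \emph{separates} $i$ if the interval of $i$
lies strictly above that of $a$. These events are independent across rounds.
Let $k_i$ be the least $k\ge1$ such that
\begin{equation}
\label{eq:ki}
\eps_k\le\Delta_i/10,\qquad\psi(2^{-k})\le\Delta_i/160,\qquad
2^kn(\Delta_i/\sigma)^{r'}\ge A_0 .
\end{equation}
The conditions then hold for all $k\ge k_i$. We choose the constant $A_0$,
and take $n\ge A$ large enough, so that the right side of \eqref{eq:conc1} is
at most $1/16$ for $x=\Delta_i/10$ in these rounds.

Let $k_i\le k\le R$. By Markov's inequality and \eqref{eq:conc1}, with
probability at least $3/4$ both $j=i$ and $j=a$ satisfy
\[
D_j\le\Delta_i/10,\qquad|\hat\rho_j-\rho(\nu_j)|\le D_j+\Delta_i/10 .
\]
Each of the two intervals then lies within $4\Delta_i/10$ of the true
objective, so the round separates $i$.

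On the event that $a$ is never removed, arm $i$ is pulled in round $k$ only
if no earlier round has separated it. Its expected number of pulls on this
event is thus at most
\[
\sum_{k\le k_i}2^kn+\sum_{k>k_i}2^kn\,4^{-(k-k_i)}\le3\cdot2^{k_i}n .
\]
Arm $a$ is pulled no more often than all the other arms together. Hence
\[
\E_\nu\tau\le6n\sum_{i\ne a}2^{k_i}+T\bar p_e .
\]

It remains to bound $2^{k_i}$. H\"older's inequality gives
$\psi(u)\le\sigma u^{1/r'}$. Also
$\Delta_i^{-p'}\le(2\sigma/\Delta_i)^{p'}\le(2\sigma/\Delta_i)^{r'}$. So
\eqref{eq:ki} yields $2^{k_i}\lesssim(\sigma/\Delta_i)^{r'}$, which proves
the first bound on $\E_\nu\tau$. If $r=p$, H\"older's inequality also gives
$\psi(u)\le u^{1/p'}$ for $u\le1/\kappa(\nu)$. When $n\ge\sigma^{p'}$, the
last condition in \eqref{eq:ki} holds as soon as
$2^k\ge A_0\Delta_i^{-p'}$. So $2^{k_i}\lesssim\Delta_i^{-p'}+\kappa(\nu)$,
which proves the second bound.
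\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

We construct a regular profile and apply Theorem~\ref{thm:exact}(ii). Say
that an instance has \emph{level} $k$ if it lies in
$\M_k\setminus\M_{k-1}$. Put $b_k=B_k^{1/(p-1)}\ge1$, so that
$d^2\le1/b_k$ at level $k$. Set $d(\nu)=0$ if $\sigma_p(\nu)=\infty$. For
$\nu\in\M$, define
\[
\phi(\nu)=\big(4(2/\Delta(\nu))^p\big)^{1/(p-1)},\qquad
g(\nu)=\inf_r\frac{4\,(h_r(\nu)+\phi(\nu))}{r-1},\qquad
c(\nu)=\max\Big\{d(\nu)^2,\frac1{g(\nu)}\Big\},
\]
where $r$ ranges over the rationals in $(1,p]$ with $h_r(\nu)<\infty$. The
function $g$ is finite and positive, so $c>0$ on $\M$.

\emph{Three bounds on the divergence.} Let $\lambda\in\M$ and
$\nu\in\Alt(\lambda)$, and write $S=S(\lambda,\nu)$. We claim that
\begin{align}
b_kS&\ge1/g(\nu)&&\text{if }\lambda\in\M_k,\label{eq:s1}\\
g(\lambda)S&\ge1/b_l&&\text{if }\nu\in\M_l,\label{eq:s2}\\
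g(\lambda)S&\ge1/g(\nu)&&\text{always.}\label{eq:s3}
\end{align}
Each follows from the last bound of Lemma~\ref{lem:kl}, applied to the arm
and the value $x$ in \eqref{eq:shift}. For \eqref{eq:s1}, use order $p$ for
$\lambda$ and order $r$ for $\nu$, with $A=b_k\phi(\nu)$ and $A'=h_r(\nu)$.
This choice is admissible because
$x^pA^{p-1}/4=B_k(2x/\Delta(\nu))^p\ge B_k$. For \eqref{eq:s2}, use order $r$
for $\lambda$ and order $p$ for $\nu$, with $A=h_r(\lambda)$ and
$A'=b_l\phi(\lambda)$, and note that $p-1\ge r-1$. For \eqref{eq:s3}, use
$A=h_{r_1}(\lambda)$ and $A'=h_{r_2}(\nu)$, and note that $A+A'\le AA'$. In
each case, optimize over the free orders.

\emph{An allocation for every instance.} By \eqref{eq:s2} and \eqref{eq:s3},
the vector with all entries $g(\lambda)$ is feasible in \eqref{eq:Tc}. Hence
$\T_c(\lambda)\le Kg(\lambda)$ for all $\lambda\in\M$.

\emph{An allocation for an instance of level $k$.} Let $\lambda\in\M$ have
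level $k$, and write $d=d(\lambda)$. The set $\mathcal A_k(\lambda)$ is
compact and does not contain $\lambda$. So $S(\lambda,\cdot)$ has a positive
minimum on it, and $T_k^*(\lambda)<\infty$. Take any $t^*$ that is feasible
in \eqref{eq:Tk} and any $y>0$, and put
\[
t_i=(1+y)\,d^2t_i^*+1+\frac1y+\frac1{d^2}.
\]
We check that $t$ is feasible in \eqref{eq:Tc}. Let $\nu\in\Alt(\lambda)$.
Since $t_i\ge1/d^2\ge b_k$, \eqref{eq:s1} gives
$\sum_it_i\KL(\lambda_i,\nu_i)\ge1/g(\nu)$. It remains to show that this sum
is at least $d(\nu)^2$ when $\nu$ has some level $l$.
\begin{itemize}
\item If $l>k$, then $\lambda\in\M_{l-1}$. So
$d(\nu)^2\le H(\lambda,\nu)^2\le S$, and $t_i\ge1$ suffices.
\item If $l<k$, then $\nu\in\M_{k-1}$. So $S\ge H(\lambda,\nu)^2\ge d^2$.
Since $d(\nu)\le1$, the bound $t_i\ge1/d^2$ suffices.
\item If $l=k$, then $\nu\in\mathcal A_k(\lambda)$, and the triangle
inequality gives $d(\nu)\le d+H(\lambda,\nu)$. Therefore
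\[
d(\nu)^2\le(1+y)\,d^2+(1+1/y)\,S\le\sum_it_i\KL(\lambda_i,\nu_i).
\]
\end{itemize}
Taking the infimum of $\sum_it_i$ over $t^*$ and $y$ gives
\[
\T_c(\lambda)\le C_1(\lambda):=
\Big(d(\lambda)\sqrt{T_k^*(\lambda)}+\sqrt K\Big)^2+\frac K{d(\lambda)^2}.
\]
Define $C=\min(Kg,C_1)$, with $C_1=\infty$ where $\sigma_p=\infty$. Then
$\T_c\le C<\infty$ on $\M$.

\emph{Regularity.} The instances in $\M$ with a given level $k$ and a given
optimal arm form a $\sigma$-compact set. On this set, $d$ is lower
semicontinuous, and the compact set $\mathcal A_k=\mathcal A_k(\lambda)$ does
not depend on $\lambda$. Moreover, $T_k^*$ is upper semicontinuous there.
Indeed, if $T_k^*(\lambda)<s$, then some positive $t$ with $\sum_it_i<s$ has
\[
\min_{\nu\in\mathcal A_k}\sum_it_i\KL(\lambda_i,\nu_i)>1,
\]
and this strict inequality persists near $\lambda$ by lower semicontinuity.
So $d^2$ and $C_1$ are tame on $\M\cap\{\sigma_p<\infty\}$. Each of the
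countably many functions in the definition of $g$ is tame, and so is its
reciprocal. Hence $(C,c)$ is regular.

By Theorem~\ref{thm:exact}(ii), some algorithm achieves $(C,c)$. It is
exponentially consistent, because $C<\infty$ and $c>0$ on $\M$. At an
instance $\lambda$ of level $k$, it has
$\Gamma(\lambda)\le C_1(\lambda)/d(\lambda)^2$, which is the stated bound.
\hfill\IEEEQED

\end{document}
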